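# Query complexity for the difference of two bounded monotone vector fields in Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $A$ and $B$ be monotone vector fields on a fixed Hadamard manifold of dimension $n\ge2$ which are bounded by $1$ and $L$-Lipschitz on a fixed ball of radius $2$, where $L\ge1$. We ask how many evaluations a randomized method needs to find a point with $\|A-B\|\le\varepsilon$, for small $\varepsilon$. Suppose that $A-B$ has a zero in the concentric unit ball and keeps one under every continuous perturbation of size $\sigma\in[0,\varepsilon]$. We prove that the answer, up to constant factors, is
$$\frac{\log(2+\sigma\sqrt L/\varepsilon)}{\varepsilon\,(\sigma+\varepsilon/\sqrt L)^{n-1}}.$$
If instead $A-B$ points outward on the unit sphere, the answer is $\varepsilon^{-(n-1)}$ up to a factor $\log^4(L/\varepsilon)$. For bounded multivalued fields with a critical point in the concentric ball of radius $1/2$, reducing the residual of a proximal step of size $\mu\le1/2$ to $\varepsilon$ takes $\Theta(\mu^{-(n-1)/2}\varepsilon^{-n})$ resolvent evaluations. Hence summable step sizes are compatible with a uniformly vanishing residual only when $n=2$. Only evaluations are counted, not arithmetic operations.

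**Keywords** Variational inclusion · Monotone vector fields · Lower bounds · Query complexity · Hadamard manifolds

**Mathematics Subject Classification** 47H05 · 65K15 · 68Q17 · 90C26

## 1 Introduction

Given maximal monotone vector fields $A$ and $B$ on a Hadamard manifold $M$, consider the inclusion
$$0\in A(x)-B(x).\tag{1}$$
For subdifferentials, this is the criticality condition of DC programming, to which Souza and Oliveira [2] applied a proximal point method. For general monotone operators in linear spaces, see Moudafi [3]. Andrade, Lopes and Souza [1] studied (1) by means of the inertial iteration
$$y^k=\exp_{x^k}\mu_k(w^k+d^k),\qquad x^{k+1}=J^A_{\mu_k}(y^k),$$
where $w^k\in B(x^k)$ and $d^k=\gamma_k\exp^{-1}_{x^k}x^{k-1}$. They assume that (1) is solvable and that one of the fields is strongly monotone. Their theorem on full convergence has three further hypotheses:

- (A1) $B$ is Lipschitz;
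- (A2) $\sum_k\mu_k<\infty$;
- (A3\*) $d(x^{k+1},x^k)/\mu_k\to0$.

The last one concerns the run rather than the data, and no rate is obtained. Our purpose is to find out what the best method for (1) can guarantee.

The closest earlier results ignore the decomposition. In fixed dimension, finding an $\varepsilon$-zero of a solvable $L$-Lipschitz equation takes order $(L/\varepsilon)^n$ evaluations (Sikorski [4]). Under Brouwer's boundary condition the order is $(L/\varepsilon)^{n-1}$, by the work of Hirsch, Papadimitriou and Vavasis [5], Chen and Deng [6] and, for randomized methods, Chen and Teng [7]. Better bounds are known under coordinatewise monotonicity [8], which is a different hypothesis. They are also known for gradient fields [9], where the bounds remain polynomial in $L$.

On a ball, every Lipschitz field is a difference of monotone fields whose size is comparable to its Lipschitz constant; compare [1, Remark 3]. The decomposition can therefore help only when its components are smaller than that. We normalize them to have norm at most $1$ and obtain the following bounds (Theorems 1 and 2).

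| Information on $A-B$ | Bound for Lipschitz maps | Complexity for bounded monotone $A,B$ |
|---|---|---|
| it has a zero | $(L/\varepsilon)^n$ | $\Theta(L^{(n-1)/2}\varepsilon^{-n})$ |
| it has a zero after any perturbation of size $\varepsilon$ | $(L/\varepsilon)^n$ | $\Theta(\varepsilon^{-n}\log(2+L))$ |
| it points outward | $(L/\varepsilon)^{n-1}$ | between $\varepsilon^{-(n-1)}$ and $\varepsilon^{-(n-1)}\log^4(L/\varepsilon)$ |

Theorem 1 also gives the exact order between the first two rows. Thus a polynomial dependence on the Lipschitz constant is caused only by fragile solutions. Theorem 3 removes the Lipschitz assumption and gives the cost of making the ratio in (A3\*) small. In dimension $n\ge3$, no method using a bounded number of evaluations per iteration satisfies (A2) and (A3\*) uniformly over bounded solvable problems (Corollary 1).

Several ideas come from elsewhere. Our cells are analogues, for monotone maps, of the regions of Macbeath [10]. Such regions underlie the cap coverings of Ewald, Larman and Rogers [11], the search hierarchies of Arya, da Fonseca and Mount [12], and the bounds on differentials of DC functions of Fu, Pokorný and Rataj [13]. Pokorný and Rataj [14] controlled the determinant of a difference by determinants of positive combinations. The minors of monotone maps were studied by Alberti and Ambrosio [15]. We also use enlargements [16], their transportation formula [17], and bisection guided by degree [18]. The main new points are the examples of Sect. 3 and the volume estimate of Lemma 5, which holds without any control of the skew-symmetric parts of the derivatives.

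Section 2 defines the problem classes, and Sect. 3 constructs the hard examples. Section 4 presents a search method. The three cases are analyzed in Sects. 5, 6 and 7, and Sect. 8 concludes.

## 2 Notation and basic concepts

We fix a Hadamard manifold $M$ of dimension $n\ge2$ and a point $o\in M$. The constants $c,C$ and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $(M,o)$.

Monotonicity and maximality are as in [1, 19]. A continuous monotone field defined on all of $M$ is maximal [19]. If $A$ is maximal monotone with domain $M$, the resolvent $J^A_\mu(y)$ is the unique $x$ with $\mu^{-1}\exp_x^{-1}y\in A(x)$, and it is firmly nonexpansive [20, Theorem 4]. Lipschitz constants of fields are measured by parallel transport.

We identify $M$ with $\mathbb R^n$ by normal coordinates at $o$. The Euclidean product and norm are $u\cdot v$ and $|u|$, and the Riemannian ones are $\langle u,v\rangle$ and $\|u\|$. The closed ball of radius $r$ about the origin is $\mathbb B_r$, and $\mathbb B=\mathbb B_1$.

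For a field $V$, let $V^\flat:\mathbb R^n\to\mathbb R^n$ be the coordinate vector of its associated $1$-form, and let $\sharp$ be the inverse operation. Since $\exp_o$ does not decrease lengths, $\|V\|\le|V^\flat|$. On $\mathbb B_3$ the two norms are comparable. If $V$ is locally Lipschitz, then almost everywhere
$$\langle\nabla_uV,u\rangle=u\cdot DV^\flat u-\sum_{i,j,k}\Gamma^k_{ij}u_iu_jV^\flat_k.\tag{2}$$
Such a field is $\rho$-strongly monotone (monotone if $\rho=0$) exactly when (2) is at least $\rho\|u\|^2$ almost everywhere.

**Definition 1** Let $L\ge1$. Consider pairs $(A,B)$ of continuous monotone fields on $M$ which, on $\mathbb B_2$, have norm at most $1$ and are $L$-Lipschitz.

(i) The pair belongs to $\mathcal P(L,\sigma)$ if $A-B=W$ has a solution in $\mathbb B$ for every continuous field $W$ with $\|W\|\le\sigma$.

(ii) It belongs to $\mathcal P_{\rm out}(L)$ if $\langle A(x)-B(x),\exp_x^{-1}o\rangle\le0$ whenever $d(o,x)=1$.

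In particular, $\mathcal P(L,0)$ only requires a solution of (1) in $\mathbb B$.

**Definition 2** A *query* at $x\in M$ returns $A(x)$ and $B(x)$. For a class $\mathcal P$, let $\mathsf Q(\mathcal P,\varepsilon)$ be the least $k$ for which some randomized method, on every pair in $\mathcal P$, makes at most $k$ queries and returns with probability at least $2/3$ a point where $\|A-B\|\le\varepsilon$. The method knows $M$, $o$, $\mathcal P$ and $\varepsilon$, and all other computation is free.

We call maps $a,b:\mathbb R^n\to\mathbb R^n$ a *standard pair* if they are $1$-strongly monotone, $\Lambda$-Lipschitz, and bounded by $C(1+|x|)$. We always write $f=a-b$.

**Lemma 1** *Every pair in Definition 1 yields a standard pair with $\Lambda\asymp L$ and $f=(A-B)^\flat$ on $\mathbb B_{3/2}$. Evaluating it at a point costs at most one query.*

*Proof* Take a smooth cutoff $\chi\ge0$, equal to $1$ on $\mathbb B_{3/2}$ and supported in the interior of $\mathbb B_2$. By (2), $\operatorname{sym}D(\chi A^\flat)\ge-CI$, and likewise for $B$. Put $a=\chi A^\flat+(C+1)x$ and $b=\chi B^\flat+(C+1)x$. □

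The next lemma transfers examples in the opposite direction. Fix a smooth function $\vartheta>0$ such that $\vartheta(x)\|q^\sharp(x)\|\ge|q|$ for all $x$ and $q$.

**Lemma 2** *For every $K_0>0$ there are $\gamma>0$ and a smooth field $R$ with the following property. Suppose that $L\ge1$, that $\alpha:\mathbb R^n\to\mathbb R^n$ is $K_0L$-Lipschitz, that $|\alpha(x)|\le K_0(1+|x|)$, and that $\operatorname{sym}D\alpha\ge-K_0I$. Then*
$$\Phi(\alpha)=\gamma(R+\vartheta\alpha^\sharp)$$
*is $\gamma$-strongly monotone on $M$. On $\mathbb B_3$ it has norm at most $1$ and is $L$-Lipschitz.*

*Proof* By (2), $\langle\nabla_u(\vartheta\alpha^\sharp),u\rangle\ge-\lambda(x)\|u\|^2$ for a continuous function $\lambda$ independent of $\alpha$ and $L$. Take $R=\operatorname{grad}\psi(d^2(o,\cdot))$, where $\psi$ is smooth and convex and $2\psi'(d^2(o,x))\ge1+|\lambda(x)|$. Then take $\gamma$ small. □

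Note that $\|\Phi(\alpha)-\Phi(\beta)\|\ge\gamma|\alpha-\beta|$. Moreover, if $\|W\|\le\sigma$, the equation $\Phi(\alpha)-\Phi(\beta)=W$ reads $\alpha-\beta=W^\flat/(\gamma\vartheta)$, and the right-hand side has norm at most $\sigma/\gamma$.

## 3 A family of hard examples

We place many narrow boxes in a layer where both fields are steep. Each box contains a much smaller core, which can be located only by binary search. Just one of the cores contains solutions.

**Proposition 1** *There is $\varepsilon_0>0$ such that, for $L\ge1$, $0<\varepsilon\le\varepsilon_0$ and $0\le\sigma\le\varepsilon$,*
$$\mathsf Q(\mathcal P(L,\sigma),\varepsilon)\gtrsim\frac{\log(2+\sigma\sqrt L/\varepsilon)}{\varepsilon(\sigma+\varepsilon/\sqrt L)^{n-1}}.$$
*If evaluations of resolvents of arbitrary order are also allowed, the bound holds without the logarithm. The examples are strongly monotone with a modulus depending only on $(M,o)$, are $L$-Lipschitz on $\mathbb B_3$, and have a critical point in $\mathbb B_{1/2}$.*

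*Proof* We apply Lemma 2 with a constant $K_0$ that will depend only on $n$. Put
$$s_1=\frac{2\varepsilon}\gamma,\qquad s=\frac{\sigma+\varepsilon/\sqrt L}\gamma,\qquad \lambda=\frac{s_1^2}{s^2}\in[1,4L],\qquad m=\Big\lceil\frac{4L}\lambda\Big\rceil+1.$$
Since $4L/\lambda=(1+\sigma\sqrt L/\varepsilon)^2$, we have $m\ge2+\sigma\sqrt L/\varepsilon$. Also $m\lambda\le12L$. Let
$$H=\operatorname{diag}(s_1,s,\dots,s),\qquad T=s^2H^{-1}=\operatorname{diag}(s_1/\lambda,s,\dots,s).$$
With $r=1/(2\sqrt n)$ and $\varepsilon_0$ small, the layer
$$\Sigma=[-r/\lambda,r/\lambda]\times[-r,r]^{n-1}\subset\mathbb B_{1/2}$$
contains $K\asymp1/(s_1s^{n-1})$ disjoint boxes $x^i+T(-1,1)^n$. Write $u^i=T^{-1}(x-x^i)$.

*The fields.* Let $\operatorname{sat}$ be truncation to $[-1,1]$, applied coordinatewise to vectors. Fix a smooth function $\zeta\ge0$ supported in $(-1,1)^n$ and equal to $1$ on $[0,1/2]^n$. For $t\in\{1,\dots,m\}$, set
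$$y_t(u)=4mu-(2t-1)(1,\dots,1),\qquad \xi_t(u)=\zeta(u)\operatorname{sat}(y_t(u)).$$
Then $\operatorname{sym}D\xi_t\ge-C_\zeta I$, with $C_\zeta$ independent of $m$ and $t$. On the *core* $\{u:y_t(u)\in(-1,1)^n\}$, which lies in $(0,1/2)^n$, we have $D\xi_t=4mI$.

Fix also a smooth map $w$ supported in $(-1,1)^n$ such that $w(y)=2y-e_1$ for $|y|\le1/2$. Let $C_w=\sup\|Dw\|$. Given $t_1,\dots,t_K\in\{1,\dots,m\}$, define
$$\beta(x)=C_\zeta C_w\operatorname{sat}(\lambda x_1)e_1+C_w\sum_{i=1}^KH\xi_{t_i}(u^i),$$
$$\alpha_0=\beta+s_1e_1,\qquad \alpha_i=\alpha_0+Hw(y_{t_i}(u^i))\quad(1\le i\le K).$$

These maps are bounded by a constant depending only on $n$. Their Lipschitz constants are at most such a constant times $m\lambda$, because $\|H\|\|T^{-1}\|=\lambda$.

To check the remaining hypothesis of Lemma 2, note that a map $H\xi(u^i)$ has derivative $s^2T^{-1}(D\xi)T^{-1}$, and that $s^2T^{-2}=\operatorname{diag}(\lambda,1,\dots,1)$. Both $C_w\xi_t$ and $C_w\xi_t+w\circ y_t$ have symmetric derivative at least $-C_\zeta C_wI$, since on the core the latter has derivative $4m(C_wI+Dw)$. The first term of $\beta$ is monotone and contributes $C_\zeta C_w\lambda e_1e_1^\top$ on $\Sigma$. Hence $\operatorname{sym}D\beta$ and all $\operatorname{sym}D\alpha_i$ are at least $-C_\zeta C_wI$.

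Put $B=\Phi(\beta)$ and $A_i=\Phi(\alpha_i)$ for $0\le i\le K$, and let $i\ge1$. Outside the core of box $i$, we have $A_i=A_0$ and $\|A_i-B\|\ge\gamma s_1=2\varepsilon$. Inside it, with $y=y_{t_i}(u^i)$,
$$\alpha_i-\beta=2Hy\qquad\text{for }|y|\le1/2.$$
If $\|W\|\le\sigma$, then $\frac12H^{-1}W^\flat/(\gamma\vartheta)$ has norm at most $\sigma/(2\gamma s)\le1/2$. Brouwer's theorem gives a solution of $A_i-B=W$ in the core. Thus $(A_i,B)\in\mathcal P(L,\sigma)$.

*The number of queries.* Choose $t_1,\dots,t_K$ and $i\in\{1,\dots,K\}$ independently and uniformly. By averaging, it suffices to consider a deterministic method with $k$ queries. Count its output as one more query.

Run the method on $(A_0,B)$, and let $h$ be the number of boxes whose cores it queries. The run on $(A_i,B)$ is identical until the core of box $i$ is queried. Its probability of success is therefore at most $\mathbb E h/K$.

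In the run on $(A_0,B)$, a query outside all boxes gives no information. The answer to a query in box $j$ is determined by the vector $\operatorname{sat}(y_{t_j}(u^j))$, which we record. As $t_j$ varies, this vector takes at most $3^n$ values, because each coordinate of $y_t$ moves in steps of $2$. The vector shows whether the core was hit, and in that case it determines $t_j$.

There are thus at most $3^{n(k+1)}$ records, and a record in which $h$ cores are hit has probability at most $m^{-h}$. Comparing entropies,
$$\mathbb E h\,\log m\le(k+1)\,n\log3.$$
Success with probability $2/3$ forces $k\gtrsim K\log m$, provided that $\varepsilon_0$ is small.

Finally, if $J^{A_0}_\mu(z)$ lies outside the core of box $i$, then it equals $J^{A_i}_\mu(z)$. Each evaluation of a resolvent therefore concerns at most one core. The probability of success is then at most $(k+1)/K$, which proves the second bound. □

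## 4 A tilted search method

In this section $(a,b)$ is a standard pair and $0<\eta\le1$. We put $g_j=a+jb$ for $1\le j\le n+1$.

### 4.1 Local norms

For $g=g_j$, the $\eta$-enlargement is
$$g^\eta(x)=\{q:\ (g(y)-q)\cdot(y-x)\ge-\eta\ \text{ for all }y\}.$$
The condition $q\in g^\eta(x)$ is convex in $q$ for fixed $x$, and convex in $x$ for fixed $q$. Testing it at the midpoint of $x$ and $x'$ gives
$$(q-q')\cdot(x-x')\ge-4\eta\qquad\text{for }q\in g^\eta(x),\ q'\in g^\eta(x').\tag{3}$$
Strong monotonicity, the Lipschitz bound and the growth bound give
$$g(x)+\mathbb B_{2\sqrt\eta}\subset g^\eta(x)\subset\big(g(x)+\mathbb B_{C\sqrt{\Lambda\eta}}\big)\cap\mathbb B_{C(1+|x|)}.\tag{4}$$
Define a norm $N^g_x$ and a function $\omega^g_x$ by
$$N^g_x(v)=\frac1\eta\max_{q,q'\in g^\eta(x)}(q-q')\cdot v,\qquad \omega^g_x(v)=(g(x+v)-g(x-v))\cdot v.$$
By monotonicity, $\omega_x^g(tv)\le t\,\omega_x^g(v)$ for $0\le t\le1$. We omit the superscript when $g=g_1$.

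**Lemma 3** *The following assertions hold.*

(i) *$N^g_x(v)\le2+\omega^g_x(v)/\eta$, and $N^g_x(v)\le1/6$ implies $\omega^g_x(v)\le\eta$. Moreover, $N_x^{g_j}\asymp N_x$ for all $j$.*

(ii) *If $N_x(u),N_x(v)\le1/6$, then $(g_1(x+u)-g_1(x+v))\cdot(u-v)\le4\eta$.*

(iii) *If $N_x(y-x)\le1/12$, then $\frac12N_x\le N_y\le48N_x$.*

(iv) *Replacing $\eta$ by $\eta/4$ multiplies $N_x(v)$ by a factor between $1$ and $4$.*

*Proof* (i) For the first inequality, test the definition of $g^\eta(x)$ at $x\pm v$.

For the implication, translate so that $x=0$ and $g(0)=0$, and suppose that $N^g_0(v)\le1$. Put $\phi(u)=g(u)\cdot u\ge|u|^2$. The set $g^\eta(0)$ is the polar of the compact set $\{u/(\eta+\phi(u)):u\in\mathbb R^n\}$. Since $0\in g^\eta(0)$, the bipolar theorem puts $\pm v/\eta$ in the convex hull of that set. Thus each of $\pm v$ has the form $\sum\theta_iu_i$, with $\theta_i\ge0$, $\sum\theta_i\le1$ and $\sum\theta_i\phi(u_i)\le\eta$.

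Placing the remaining weight at $0$, we get independent, finitely valued random vectors $U_\pm$ with $\mathbb EU_\pm=\pm v$ and $\mathbb E\phi(U_\pm)\le\eta$. Let $m_\pm=\mathbb Eg(U_\pm)$. Averaging the monotonicity inequalities for the pairs $(U_\pm,\pm v/2)$ and $(U_+,U_-)$ gives
$$\phi(\pm v/2)\le\eta\mp\tfrac12m_\pm\cdot v,\qquad (m_+-m_-)\cdot v\ge-2\eta.$$
Hence $\omega_0^g(v/2)=\phi(v/2)+\phi(-v/2)\le3\eta$, and so $\omega^g_0(v/6)\le\eta$. The equivalence of the norms now follows from $\omega_x\le\omega_x^{g_j}\le(n+1)\omega_x$.

(ii) Replace $(u,v)$ by $(\pm u,\pm v)$ in the expression to be bounded. The four resulting numbers are nonnegative, and their sum is $2\omega_x(u)+2\omega_x(v)\le4\eta$.

(iii) If $N_x(v)\le1/12$, then (ii) gives $\omega_y(v)\le2\eta$, so $N_y(v)\le4$. This is the upper bound.

For the lower bound, put $z=2y-x$, take $q\in g_1^\eta(x)$, and let $\bar q=(q+g_1(z))/2$. We have
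$$(g_1(z)-q)\cdot(z-x)\le\omega_x(z-x)+\eta N_x(z-x)\le2\eta.$$
Consequently, for every $t\in\mathbb R^n$,
$$\begin{aligned}(g_1(t)-\bar q)\cdot(t-y)={}&\tfrac12(g_1(t)-q)\cdot(t-x)+\tfrac12(g_1(t)-g_1(z))\cdot(t-z)\\&-\tfrac14(g_1(z)-q)\cdot(z-x)\ \ge\ -\eta.\end{aligned}$$
Thus $g_1^\eta(y)$ contains a translate of $\frac12g_1^\eta(x)$.

(iv) This follows from $\frac34g_1(x)+\frac14g_1^\eta(x)\subset g_1^{\eta/4}(x)\subset g_1^\eta(x)$. □

### 4.2 Cells and their enclosures

Let $C_0=36\sqrt n$. A *cell of level $\eta$* is an ellipsoid $E=x+T\mathbb B$ such that
$$\frac{|u|}{12C_0}\le N_x(Tu)\le\frac{|u|}{12}\qquad(u\in\mathbb R^n).$$
Such cells exist at every point by John's theorem. By (4),
$$\|T\|\le\sqrt\eta/48,\qquad \|T^{-1}\|\lesssim\sqrt{\Lambda/\eta}.\tag{5}$$
For a map $g$, its *normalization on $E$* is $\hat g(u)=\eta^{-1}T^\top(g(x+Tu)-g(x))$.

By Lemma 3(ii), $0\le(\hat a(u)-\hat a(v))\cdot(u-v)\le4$ on $\mathbb B$. Using this for the pairs $(u,0)$, $(v,0)$ and $(u,v)$, we get
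$$|\hat a(u)\cdot v+\hat a(v)\cdot u|\le8\qquad(u,v\in\mathbb B).$$
Let $S_a$ be the skew-symmetric part of the matrix with columns $\hat a(e_i)$, and define $S_b$ in the same way. Taking $v=e_i$ in the last inequality yields
$$|\hat a(u)-S_au|\le12n,\qquad|\hat b(u)-S_bu|\le12n\qquad(u\in\mathbb B).\tag{6}$$
With $S=S_a-S_b$, define the *enclosure* and the *error* of $E$ by
$$U(E)=f(x)+\eta T^{-\top}(S\mathbb B+\mathbb B_{24n}),\qquad r(E)=48n\,\eta\|T^{-1}\|.$$
Then $f(E)\subset U(E)$. Conversely, if $p\in U(E)$, a representation of $p$ in the above form gives a point $z\in E$ with $|f(z)-p|\le r(E)$. The convex body $U(E)$ contains a ball of radius $\sqrt\eta$ and has diameter at least $r(E)$. By (5), $r(E)\lesssim\sqrt{\Lambda\eta}$.

**Lemma 4** (i) *Given a matrix $T'$ with $N_x(T'u)\asymp|u|$, a cell centered at $x$ and its enclosure can be found with $O(1)$ queries.*

(ii) *Let $U^*(E)$ be the dilate of $U(E)$ about its center by a sufficiently large constant. If $E'$ is a cell of the same level whose center lies in $E$, then $U(E')\subset U^*(E)$.*

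*Proof* (i) Take a sufficiently fine symmetric grid in a sufficiently large ball; it has $O(1)$ points $u$. Let $Z$ be the convex hull of those $T'u$ for which $\omega_x(T'u)\le\eta$. By Lemma 3(i),
$$\{N_x\le1/12\}\subset Z\subset\{N_x\le3\}.$$
If $\mathcal E$ is the John ellipsoid of $Z$, then $x+\mathcal E/36$ is a cell. Its enclosure requires $n+1$ more queries.

(ii) Work in the normalization on $E$. By Lemma 3(iii), the semiaxes of $E'$ are $\asymp1$, so $E\cap E'$ contains a ball of radius $\asymp1$. On this ball, both affine approximations of $f$ given by (6) have error $O(1)$. They therefore differ by $O(1)$ throughout $E'$. Hence $U(E')$ lies in $C(S\mathbb B+\mathbb B)$ in these coordinates. □

Call a sequence of cells of the same level *separated* if each center lies outside all earlier cells.

**Lemma 5** *Let $(E_i)$ be a separated sequence of level $\eta$ with centers in $\mathbb B_{\sqrt n}$. Then every cell of level $\eta$ or $4\eta$ contains $O(1)$ of the centers, and*
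$$\sum_i\operatorname{vol}U(E_i)\lesssim1.$$

*Proof* Write $E_i=x_i+T_i\mathbb B$. For $i<l$, we have $N_{x_i}(x_l-x_i)>1/(12C_0)$. The first assertion follows from Lemma 3(iii)–(iv) by packing.

Put $\tau=1/(100C_0)$. The ellipsoids $x_i+\tau T_i\mathbb B$ are pairwise disjoint. Indeed, if those with indices $i<l$ had a common point, Lemma 3(iii) would give $N_{x_i}\le96N_{x_l}$. Then $N_{x_i}(x_l-x_i)\le97\tau/12<1/(12C_0)$.

For each $j$, define
$$W_j(q)=\{y:q\in g_j^\eta(y)\},\qquad\psi_j(y)=\int_{g_j^\eta(y)}\frac{dq}{\operatorname{vol}W_j(q)}.$$
The convex set $W_j(q)$ has finite positive volume, by (3), (4) and the fact that $g_j$ is a homeomorphism of $\mathbb R^n$. Tonelli's theorem and (4) give
$$\int_{\mathbb B_{\sqrt n+1}}\psi_j\le\operatorname{vol}\bigcup_{y\in\mathbb B_{\sqrt n+1}}g_j^\eta(y)\lesssim1.\tag{7}$$

We claim that every cell $E=x+T\mathbb B$ satisfies
$$\int_{x+\tau T\mathbb B}\psi_j\gtrsim\frac{\eta^n}{|\det T|}\det(I+S_j),\qquad S_j=S_a+jS_b.\tag{8}$$
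Normalize on $E$. The $\eta$-enlargement of $g_j$ becomes the $1$-enlargement of $\hat g_j$, and we write $\hat W(q)$ for the corresponding sets $W_j$. By Lemma 3(i) and (iii), all widths of $\hat g_j^1(u)$ are $\asymp1$ for $u\in\mathbb B$.

Fix $|u|\le1/2$. By John's theorem, $\hat g_j^1(u)$ contains a ball $q_0+\mathbb B_{2r}$, where $r\asymp1$ and $r\le1$. Let $q\in q_0+\mathbb B_r$ and $z\in\hat W(q)\setminus\{u\}$. The point $q+r(z-u)/|z-u|$ belongs to $\hat g_j^1(u)$, so (3) gives $|z-u|\le4/r$.

By convexity, $z'=u+\frac r8(z-u)$ lies in $\hat W(q)\cap\mathbb B$. The width bounds at $u$ and $z'$ show that $\hat g_j(u)$ and $\hat g_j(z')$ are both within $O(1)$ of $q$. Now (6) gives $|S_j(z-u)|\lesssim1$. Therefore $|(I+S_j)(z-u)|\lesssim1$, and
$$\operatorname{vol}\hat W(q)\lesssim1/\det(I+S_j).$$
Integrating the reciprocal over $q\in q_0+\mathbb B_r$ and $|u|\le\tau$, and changing variables back, proves (8).

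Since $S$ is skew-symmetric, $S\mathbb B+\mathbb B_{24n}\subset C(I+S)\mathbb B$. The polynomial $t\mapsto\det(I+S_a+tS_b)$ is positive and has degree at most $n$. Interpolating its value at $-1$ from its values at $1,\dots,n+1$, we obtain
$$\operatorname{vol}U(E)\lesssim\frac{\eta^n}{|\det T|}\det(I+S_a-S_b)\lesssim\sum_{j=1}^{n+1}\int_{x+\tau T\mathbb B}\psi_j.$$
Sum over the disjoint ellipsoids and apply (7). □

### 4.3 The method

The input is a compact set $X\subset\mathbb B_{\sqrt n}$, a tilt $p\in\mathbb R^n$ and a tolerance $\delta>0$. All choices are made by fixed rules.

**Tilted search method (TSM)**

**Step 1:** Put $Y_0=X$ and $k=0$.

**Step 2:** Cover $Y_k$ by cells of level $4^{-k}$, choosing each new center at an uncovered point of $Y_k$. Call a cell $E$ *active* if $p\in U(E)$.

**Step 3:** If no cell is active, report that $p\notin f(X)$. If an active cell has $r(E)\le\delta$, return $z\in E$ with $|f(z)-p|\le\delta$. Otherwise, let $Y_{k+1}$ be the part of $Y_k$ covered by active cells, increase $k$, and go to Step 2.

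**Remark 1** The method is well defined. Step 2 is finite by (5). Lemma 4(i) applies with $T'=I$ when $k=0$, by (4). For later $k$ it applies with the matrix of a preceding active cell containing the new center, by Lemma 3(iii)–(iv). Since $X\cap f^{-1}(p)\subset Y_k$, a negative report is correct. The method stops because $r(E)\lesssim2^{-k}\sqrt\Lambda$. A returned point is within $1/48$ of $X$.

For the analysis, fix for each $h\in\{1,\frac12,\frac14,\dots\}$ a separated sequence $\mathcal R_h$ of level $h^2$ which has its centers in $\mathbb B_{\sqrt n}$ and covers this ball. It depends on $(a,b)$, but not on $X$ or $p$. Each $U^*(E)$ contains a ball of radius $h$, so Lemma 5 gives
$$\sum_{E\in\mathcal R_h}\operatorname{vol}U^*(E)\lesssim1,\qquad\#\mathcal R_h\lesssim h^{-n}.\tag{9}$$

**Proposition 2** *Up to a constant factor, the number of queries made by TSM is at most*
$$1+\sum_{h\ge c\delta/\sqrt\Lambda}\#\{E\in\mathcal R_h:\ E\cap X\ne\varnothing,\ p\in U^*(E),\ \operatorname{diam}U^*(E)\ge\delta\}.$$

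*Proof* There are $O(1)$ cells at the first level. If TSM proceeds beyond level $h^2$, then every active cell $E'$ at that level has $r(E')>\delta$, which forces $h\ge c\delta/\sqrt\Lambda$. By Lemma 5, $E'$ contains $O(1)$ centers of the next level.

The center of $E'$ lies in $X$ and in some $E\in\mathcal R_h$. By Lemma 4(ii), this $E$ is counted in the sum. Each $E$ arises from $O(1)$ cells $E'$, again by Lemma 5. □

## 5 Complexity analysis: solvable case

**Theorem 1** *There is $\varepsilon_0>0$ such that, for $L\ge1$, $0<\varepsilon\le\varepsilon_0$ and $0\le\sigma\le\varepsilon$,*
$$\mathsf Q(\mathcal P(L,\sigma),\varepsilon)\asymp\frac{\log(2+\sigma\sqrt L/\varepsilon)}{\varepsilon(\sigma+\varepsilon/\sqrt L)^{n-1}}.$$

*Proof* The lower bound is Proposition 1. For the upper bound, apply Lemma 1 and run TSM with $X=\mathbb B$, $\delta=\varepsilon/2$ and $p$ uniform in $\mathbb B_{\sigma/2}$. If $\sigma=0$, take $p=0$.

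Since $\|p^\sharp\|\le\sigma$, the equation $f=p$ has a solution in $\mathbb B$. Hence TSM returns a point $z\in\mathbb B_{3/2}$, and $\|A(z)-B(z)\|\le|f(z)|\le\varepsilon$.

Let $U$ be a convex body of diameter at least $\delta$ which contains a ball of radius $h$. Let $v$ be the $(n-1)$-dimensional volume of its orthogonal projection along a diameter. Steiner symmetrization gives $\operatorname{vol}U\ge\delta v/n$. Also $v\gtrsim h^{n-1}$ and $\operatorname{vol}(U\cap\mathbb B_{\sigma/2})\le\sigma v$. It follows that
$$\mathbb P(p\in U)\lesssim\frac v{\max\{h,\sigma\}^{n-1}}\lesssim\frac{\operatorname{vol}U}{\delta\max\{h,\sigma\}^{n-1}}.$$
By Proposition 2 and (9), the expected number of queries is at most a constant times
$$1+\frac1\varepsilon\sum_{h\ge c\varepsilon/\sqrt L}\frac1{\max\{h,\sigma\}^{n-1}}\lesssim\frac{\log(2+\sigma\sqrt L/\varepsilon)}{\varepsilon(\sigma+\varepsilon/\sqrt L)^{n-1}},$$
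where $h$ runs over dyadic values. Stop the method after three times this expectation bound and use Markov's inequality. □

## 6 Complexity analysis: outward pointing case

We use the following result of Chen and Teng [7, Theorem 2.2]. Let $\varphi:\{1,\dots,m\}^n\to\{0,\pm e_1,\dots,\pm e_n\}$ be such that $x+\varphi(x)$ stays in the grid, and such that points at $\ell_\infty$-distance $1$ never receive opposite nonzero values. For fixed $n$ and large $m$, any randomized method for finding a zero of such a map needs $\Omega(m^{n-1})$ expected queries in the worst case.

**Theorem 2** *There is $\varepsilon_0>0$ such that, for $L\ge1$ and $0<\varepsilon\le\varepsilon_0$,*
$$\varepsilon^{-(n-1)}\lesssim\mathsf Q(\mathcal P_{\rm out}(L),\varepsilon)\lesssim\varepsilon^{-(n-1)}\log^4(L/\varepsilon).$$

*Proof* *Lower bound.* Interpolate $x+\varphi(x)$ multilinearly and rescale the grid to a fixed cube $Z\subset\mathbb B_{1/2}$. This gives an $O(1)$-Lipschitz map $G:Z\to Z$, each value of which is determined by $2^n$ values of $\varphi$. On a grid cube with no zero of $\varphi$ at a vertex there is no cancellation, so $|G(x)-x|\ge c/m$ there.

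Let $\pi$ be the Euclidean projection onto $Z$, and put $\alpha(x)=x-G(\pi x)$. Then $\alpha(x)\cdot x>0$ on the unit sphere, and $|\alpha(x)|\ge|\pi x-G(\pi x)|$ everywhere. By Lemma 2 and the Gauss lemma, $(\Phi(\alpha),\Phi(0))\in\mathcal P_{\rm out}(1)$. For a suitable $m\asymp1/\varepsilon$, any point with $\|\Phi(\alpha)-\Phi(0)\|\le\varepsilon$ reveals a zero of $\varphi$. Since zeros can be verified, a method with success probability $2/3$ can be repeated until it succeeds. The cited bound applies.

*Upper bound.* Put $\delta=\varepsilon/5$ and let $P$ be the open ball of radius $\delta$ about $0$. Apply Lemma 1 and add $2\delta x$ to $a$. Then
$$f(x)\cdot x\ge2\delta\qquad(|x|=1).\tag{10}$$
Call $z\in\mathbb B_{3/2}$ *good* if $|f(z)|\le2\delta$. At a good point, $\|A-B\|\le\varepsilon$.

For a box $\Pi\subset[-1,1]^n$ with longest side $\ell$, let $\Omega$ be the interior of $\Pi\cap\mathbb B$, and suppose that it is nonempty. Fix $x_\Pi\in\Omega$. The *rescaled pair*
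$$\tilde a(y)=a(x_\Pi+\ell y)+y,\qquad\tilde b(y)=b(x_\Pi+\ell y)+y$$
is standard, with constants independent of $\Pi$. Its difference is $\tilde f(y)=f(x_\Pi+\ell y)$, and $\Omega$ becomes a subset of $\mathbb B_{\sqrt n}$. Define
$$I(\Pi)=\frac1\ell\int_{\Omega\cap f^{-1}(P)}\|\operatorname{cof}Df\|\,dx.$$
Let $J\asymp\log(L/\varepsilon)$ be a sufficiently large integer. We first establish two facts.

*(a) With $O(J)$ queries, one can find a good point with probability at least $cI(\Pi)$.*

Let $Y$ be the rescaled copy of $\Omega\cap f^{-1}(P)$, and put $\tilde g_j=\tilde a+j\tilde b$. Strong monotonicity gives $\|\operatorname{cof}D\tilde g_j\|\le\det D\tilde g_j$. Polynomial interpolation and the area formula therefore give
$$I(\Pi)=\int_Y\|\operatorname{cof}D\tilde f\|\lesssim\sum_{j=1}^n\int_Y\det D\tilde g_j=\sum_{j=1}^n\operatorname{vol}\tilde g_j(Y).$$
All the sets $\tilde g_j(Y)$ lie in a fixed ball. Choose $j$ uniformly, and choose $q$ uniformly in this ball. Then $y^*=\tilde g_j^{-1}(q)$ lies in $Y$ with probability at least $cI(\Pi)$.

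Starting from $\mathbb B_{\sqrt n+1}$, repeatedly query the centroid $y$ of the current convex body and retain the points $z$ with $(\tilde g_j(y)-q)\cdot(z-y)\le0$. Suppose that $y^*\in Y$, and let $r=\delta/(6\Lambda)$. As long as $|y-y^*|>r$, strong monotonicity and the Lipschitz bound show that the ball $y^*+\mathbb B_{cr/\Lambda}$ is retained. Each such cut removes at least a fraction $1/e$ of the volume [21]. Within $O(J)$ steps, some query is therefore within $r$ of $y^*$, and it corresponds to a good point.

*(b) Cut $\Pi$ across its longest side at a uniform point of the middle third, and let $X$ be the intersection of the cut with $\overline\Omega$. If $p$ is independent and uniform in $P$, then TSM for the rescaled pair, with data $(X,p,\delta)$, makes $O(\delta^{1-n})$ queries in expectation.*

A cell of $\mathcal R_h$ has diameter at most $h$, so it meets the rescaled cut with probability at most $3h$. By (9), the expected number of cells of $\mathcal R_h$ with $p\in U^*(E)$ is $O(\min\{h^{-n},\delta^{-n}\})$. Proposition 2 bounds the expected cost by a constant times
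$$1+\sum_hh\min\{h^{-n},\delta^{-n}\}\lesssim\delta^{1-n}.$$

We now describe the method. Let $\theta=c_0/J^2$, with $c_0$ a small constant, and let $\Pi_0=[-1,1]^n$. For $k=0,\dots,J-1$, perform the following steps, stopping as soon as a good point is found.

**Step 1:** Repeat the experiment in (a) on $\Pi_k$ independently $\lceil C\theta^{-1}\delta^{1-n}\rceil$ times.

**Step 2:** Cut $\Pi_k$ as in (b), obtaining $X_k$ and two parts of $\Omega_k$. Draw $p_k$ uniformly in $P$. For each $i\le k$, run TSM on $(X_i,p_k,\delta)$ in the rescaling associated with $\Pi_i$.

**Step 3:** Determine the Brouwer degree of $f$ at $p_k$ on both parts. If both degrees vanish, fail. Otherwise, let $\Pi_{k+1}$ be the box of a part with nonzero degree.

Step 3 needs no further queries. Any point returned in Step 2 is good, so Step 3 is reached only after negative reports. Consider all standard pairs, with the same constants, that satisfy (10) and agree with the answers received. They form a convex set, and each of them produces the same reports. For each of them, the difference omits $p_k$ on $\partial\mathbb B\cup X_0\cup\dots\cup X_k$, which contains the boundaries of both parts. By homotopy invariance, they all have the same two degrees.

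The longest side shrinks by a factor of at least $3/2$ every $n$ steps. If all $J$ steps are completed, then $\operatorname{diam}\Pi_J\le\delta/(2\Lambda)$ and $\Omega_J$ contains a solution of $f=p_{J-1}$. Every point of $\Omega_J$ is then good, and we return one.

It remains to bound the probability of failure. Call a box $\Pi$ *rich* if $I(\Pi)>\theta\delta^{n-1}$. By (a), Step 1 succeeds on the first rich box with probability at least $9/10$. Put
$$m_i=\int_{X_i\cap f^{-1}(P)}\|\operatorname{cof}Df\|\,d\mathcal H^{n-1}.$$
By Fubini's theorem, $m_i$ is almost surely well defined and $\mathbb E(m_i\mid\Pi_i)\le3I(\Pi_i)$.

Let $\Omega'$ be either part created at step $k-1$, and let $D(p)=\deg(f,\Omega',p)$. For $\xi\in C_c^1(P;\mathbb R^n)$, the degree formula and Stokes' theorem for Lipschitz maps give
$$\int D\operatorname{div}\xi\,dp=\int_{\Omega'}(\operatorname{div}\xi)(f)\det Df\,dx=\int_{\partial\Omega'}\xi(f)\cdot(\operatorname{cof}Df)\nu\,d\mathcal H^{n-1},$$
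where $\nu$ is the outer normal. The unit sphere contributes nothing, by (10). The total variation of $D$ on $P$ is thus at most $\sum_{i<k}m_i$. Since $D$ is integer valued, the Poincaré inequality for functions of bounded variation [22] gives
$$\mathbb P\big(D(p)\ne D(p')\big)\lesssim\delta^{1-n}\sum_{i<k}m_i\tag{11}$$
for independent uniform $p,p'\in P$.

Failure at $k=0$ is impossible, because the degree on the unit ball is $1$. By additivity, failure at $k\ge1$ implies $D(p_{k-1})\ne D(p_k)$ for one of the two parts created at step $k-1$. Both parts are determined before these two tilts are drawn. By (11), the probability of failing at step $k$ with no earlier rich box is $O(k\theta)$. The total probability of failure is at most $1/10+CJ^2\theta\le1/5$.

Step 1 costs $O(J^4\delta^{1-n})$ queries in total. For $i\le k$, the relative position of the cut $X_i$ and the tilt $p_k$ are independent of each other and of $\Pi_i$. Hence (b) bounds the total expected cost of Step 2 by $O(J^2\delta^{1-n})$. Truncating this cost at ten times its bound leaves a probability of success of at least $7/10$. □

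## 7 Complexity analysis: multivalued case

Let $\mathcal S$ be the class of pairs of maximal monotone fields with domain $M$ whose values on $\mathbb B_2$ have norm at most $1$, and for which (1) has a solution in $\mathbb B_{1/2}$. No continuity is assumed. Define
$$r_\mu(y)=\frac{d(J^A_\mu y,J^B_\mu y)}{\mu}.$$

**Remark 2** This is the residual appearing in (A3\*). Indeed, for $y=\exp_{x^k}\mu_kw^k$ we have $J^B_{\mu_k}y=x^k$. If $d^k=0$, then $r_{\mu_k}(y)=d(x^{k+1},x^k)/\mu_k$. Along a bounded run with bounded step sizes, the two quantities differ in general by at most a constant times $\|d^k\|$. Under (A2) and (A3\*), $\|d^k\|\to0$.

Now let a query return either elements of $A(x)$ and $B(x)$, or the two resolvents at a chosen point and of a chosen order. Let $\mathsf R(\mu,\varepsilon)$ be the least number of queries with which a randomized method finds, with probability at least $2/3$ on every pair in $\mathcal S$, a point $y\in\mathbb B_2$ with $r_\mu(y)\le\varepsilon$.

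**Theorem 3** *There is $\varepsilon_0>0$ such that, for $0<\mu\le1/2$ and $0<\varepsilon\le\varepsilon_0$,*
$$\mathsf R(\mu,\varepsilon)\asymp\mu^{-(n-1)/2}\varepsilon^{-n}.$$
*The upper bound uses only resolvents of order $\mu$.*

*Proof* Consider the Yosida approximation $A_\mu(y)=-\mu^{-1}\exp_y^{-1}J^A_\mu y$, and define $B_\mu$ likewise. These fields are monotone, since the resolvents are nonexpansive [23]. For $u\in A(y)$ we have $J^A_\mu(\exp_y\mu u)=y$, so $\|A_\mu(y)\|\le\|u\|$. Hence, on $\mathbb B_2$, both approximations have norm at most $1$ and are $C/\mu$-Lipschitz.

If $x^*\in\mathbb B_{1/2}$ and $w^*\in A(x^*)\cap B(x^*)$, then $A_\mu=B_\mu$ at $\exp_{x^*}\mu w^*\in\mathbb B$. Thus $(A_\mu,B_\mu)\in\mathcal P(C/\mu,0)$. On $\mathbb B_2$ we have $r_\mu\lesssim\|A_\mu-B_\mu\|$. The method of Theorem 1, whose output lies in $\mathbb B_{3/2}$, gives the upper bound.

For the lower bound, use the examples of Proposition 1 with $L=1/\mu$, $\sigma=0$ and accuracy $C\varepsilon$. They belong to $\mathcal S$. Suppose that $y\in\mathbb B_2$ and $r_\mu(y)\le\varepsilon$. The points $x=J^B_\mu y$ and $x^+=J^A_\mu y$ lie in $\mathbb B_3$.

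The field $z\mapsto\mu^{-1}\exp_z^{-1}y-A(z)$ is $O(1/\mu)$-Lipschitz on $\mathbb B_3$. It vanishes at $x^+$ and equals $B(x)-A(x)$ at $x$. Since $d(x,x^+)\le\mu\varepsilon$, we get $\|A(x)-B(x)\|\le C\varepsilon$. One more query produces $x$, so the second bound of Proposition 1 applies. □

**Corollary 1** *Let $0<\mu_k\le1/2$. There is a sequence $\varepsilon_k\to0$ with $\mathsf R(\mu_k,\varepsilon_k)=O(k)$ if and only if*
$$k\,\mu_k^{(n-1)/2}\to\infty.$$
*This is compatible with $\sum_k\mu_k<\infty$ if and only if $n=2$.*

*Proof* The first assertion follows from Theorem 3. If $n\ge3$, the condition forces $\mu_k\ge1/k$ for all large $k$. If $n=2$, take $\mu_k=\frac12k^{-3/2}$. □

## 8 Conclusions

We have determined, up to constants, the randomized query complexity of solvable differences of bounded monotone fields on a fixed ball of any Hadamard manifold of dimension at least two. The result covers the whole transition from fragile solutions to solutions that are stable at the target accuracy. It also shows how far the convergence theory of [1] can be made uniform. For $n\ge3$, no method making $O(k)$ queries in $k$ iterations can guarantee a uniformly vanishing residual on $\mathcal S$ with summable step sizes.

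We have not determined the exact logarithmic factor in Theorem 2, the deterministic complexity in general, or the dependence of the constants on dimension and curvature. We make no claim about running time.
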